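# THE EXACT SCOPE OF NONDEGENERACY IN FULL STABILITY OF CONSTRAINED PROBLEMS: CHORDS, BARRIERS, AND SYMMETRIC CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standard criteria for full stability of problems with a constraint $\Phi(x,w)\in\Theta$ combine nondegeneracy with reducibility of the set $\Theta$. This paper determines exactly what their sufficiency parts require of a closed convex set $\Theta\subset\mathbb R^m$. Nondegeneracy is equivalent to the second-order qualification condition for all $\mathcal C^2$ data if and only if $\Theta$ satisfies an elementary condition on its chords, called parabolic thickness. The same condition is necessary and sufficient for nondegeneracy and the second-order subdifferential condition to imply full stability, or strong regularity, in all such problems. It is strictly weaker than reducibility, yet a homogeneous cone satisfies it at every point if and only if the cone is symmetric. The characterization rests on a comparison theorem valid for every closed convex $\Theta$. When the Hessian of the Lagrangian is positive semidefinite, the modulus of strong regularity agrees, within the factor $651\nu$, with the upper limit of the norms of the inverse Newton matrices of any $\nu$-self-concordant barrier. The linear order in $\nu$ is optimal.

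## 1 Introduction

Full stability of local minimizers [13] and Robinson's strong regularity of Karush–Kuhn–Tucker (KKT) systems [21] are usually verified by combining a second-order condition with nondegeneracy. For second-order cone and semidefinite programs, results of this kind go back to [2, 23]. For a general convex constraint set $\Theta$ they were obtained in [14] and by Mordukhovich and Sarabi [16], under the assumption that $\Theta$ is $\mathcal C^2$-reducible in the sense of [3].

Reducibility makes the first-order condition of nondegeneracy imply the *second-order qualification condition* (SOQC) of [15], on which second-order calculus relies; see [16, Corollary 3.8]. The authors of [16] note that the two conditions are equivalent for polyhedral sets, the Lorentz cone, and the semidefinite cone, and they leave open whether SOQC implies nondegeneracy in general. This leads to a larger question: *for which convex sets is nondegeneracy the right condition for Lipschitzian stability?* We answer it by three results.

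1. SOQC always implies nondegeneracy. The converse holds at a point of $\Theta$, for all data, exactly when $\Theta$ is *parabolically thick* there. This means that nearby points at depth $\rho$ are midpoints of chords of length of order $\sqrt\rho$, almost parallel to any given lineality direction of the tangent cone. Thickness is also necessary and sufficient for three conclusions of [16] to hold for all nondegenerate data: full stability and strong regularity under the second-order condition, and Lipschitz continuity of projections onto moving sets with constraints affine in $x$ (Theorem 5.3).

2. For every closed convex $\Theta$ and a positive semidefinite Lagrangian Hessian, strong regularity is equivalent to uniform invertibility of the interior-point Newton systems near the solution, with two-sided bounds on the moduli (Theorem 4.2). This yields a formula for SOQC through classical derivatives of a barrier (Corollary 4.4).

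3. For homogeneous cones, thickness at all points, reducibility at all points, and symmetry are equivalent (Theorem 6.1). Cones of sparse semidefinite matrices and their duals are thick at all points only for block-diagonal patterns (Proposition 6.2).

The closest earlier results are the following. Benko and Rockafellar [1] characterized primal-dual full stability through strict graphical derivatives. Gfrerer and Outrata [10] gave several equivalent forms of SOQC for arbitrary convex functions, in terms of generalized derivatives of the subgradient mapping or limiting Jacobians of the proximal mapping. The easy first assertion in item 1 can also be read off from [10, Theorem 3.1]. The relation between SOQC and nondegeneracy under $\mathcal C^2$-cone reducibility is studied in [17], and sufficient conditions for a conjugate form of their equivalence appear in [7, 20]. Chan and Sun [5] related strong regularity of linear semidefinite programs to nonsingularity of Newton systems. Smoothing of projections by barriers is due to Chua and Li [6]. We do not know of an earlier geometric description of the sets in item 1, or of the statements in items 2 and 3.

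Section 2 collects the tools. Section 3 compares nondegeneracy with SOQC. Section 4 proves the barrier theorem, Section 5 the characterization by chords, and Section 6 the classification results. All norms are Euclidean, and the notation follows [22].

## 2 Tools of Generalized Differentiation and Self-Concordance

Throughout, $\Theta\subset\mathbb R^m$ is nonempty, closed, and convex. Its indicator function $\delta_\Theta$ has the *second-order subdifferential*
$$\partial^2\delta_\Theta(z,\lambda)(p):=\{q\mid (q,-p)\in N_{\operatorname{gph}N_\Theta}(z,\lambda)\},\qquad \lambda\in N_\Theta(z),$$
defined by the limiting normal cone. This relation is closed under limits in $(z,\lambda,p,q)$.

Consider the problem with $\mathcal C^2$ data
$$\text{minimize }\ \varphi_0(x,w)-\langle v,x\rangle\ \text{ over } x\in\mathbb R^n\ \text{ subject to }\ \Phi(x,w)\in\Theta, \tag{2.1}$$
and its Lagrangian $L:=\varphi_0+\langle\lambda,\Phi\rangle$. A *KKT pair* $(\bar x,\bar\lambda)$ for $(\bar w,\bar v)$ satisfies $\bar v=\nabla_xL(\bar x,\bar w,\bar\lambda)$ and $\bar\lambda\in N_\Theta(\bar z)$. Here and below,
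$$\bar z:=\Phi(\bar x,\bar w),\qquad A:=\nabla_x\Phi(\bar x,\bar w),\qquad H:=\nabla^2_{xx}L(\bar x,\bar w,\bar\lambda).$$
We use the following conditions from [16].

**(ND)** $\operatorname{span}N_\Theta(\bar z)\cap\ker A^*=\{0\}$.

**(SOQC)** $\partial^2\delta_\Theta(\bar z,\bar\lambda)(0)\cap\ker A^*=\{0\}$.

**(SOC)** $\langle u,Hu\rangle+\langle q,Au\rangle>0$ whenever $u\ne0$ and $q\in\partial^2\delta_\Theta(\bar z,\bar\lambda)(Au)$.

**(RC)** Near $\bar z$ one has $\Theta=h^{-1}(\Xi)$, where $h$ is $\mathcal C^2$, $\nabla h(\bar z)$ is surjective, $\Xi$ is closed and convex, and $T_\Xi(h(\bar z))$ is pointed.

If moreover $\Xi$ is a cone and $h(\bar z)=0$, then $\Theta$ is *$\mathcal C^2$-cone reducible* at $\bar z$. Note that the lineality space $\operatorname{lin}T_\Theta(\bar z)$ of the tangent cone is the orthogonal complement of $\operatorname{span}N_\Theta(\bar z)$.

The point $\bar x$ is *fully stable* if, for some $\gamma>0$, problem (2.1) restricted to $\|x-\bar x\|\le\gamma$ has a unique solution for $(w,v)$ near $(\bar w,\bar v)$, this solution equals $\bar x$ at $(\bar w,\bar v)$, and both the solution and the optimal value are Lipschitz in $(w,v)$.

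Up to a translation, the linearized KKT system has the solution map
$$S(a,b):=\{(x,\lambda)\mid a=Hx+A^*\lambda,\ \lambda\in N_\Theta(Ax+b)\}. \tag{2.2}$$
The KKT pair is *strongly regular* if $S$ has a single-valued Lipschitz localization at $\bar d:=(A^*\bar\lambda,\bar z)$ for $(0,\bar\lambda)$. Let $\kappa$ be the infimum of the Lipschitz constants of such localizations, with $\kappa:=\infty$ if there are none. By [8, Theorem 2B.10], strong regularity is equivalent to the same property of the nonlinear KKT solution map under the *canonical perturbations* $v$ and $\Phi(x,\bar w)+b$.

To a triple $(x,\lambda,z)$ we attach $s:=(x,\lambda)$ and the *data* $d:=(Hx+A^*\lambda,\ z-Ax)$. Any two triples satisfy
$$\langle s-s',d-d'\rangle=\langle x-x',H(x-x')\rangle+\langle\lambda-\lambda',z-z'\rangle. \tag{2.3}$$
Thus $S$ is monotone if $H\succeq0$. We need three known facts.

**(F1)** Let $\mathcal J$ be the set of limits of Jacobians of the projection $\Pi_\Theta$ at points tending to $\bar z+\bar\lambda$. Its elements are symmetric and satisfy $0\preceq B\preceq I$. The graph of $\partial^2\delta_\Theta(\bar z,\bar\lambda)$ contains all pairs $(By,y-By)$ with $B\in\mathcal J$, and each of its elements has this form with $B\in\operatorname{conv}\mathcal J$ [10, Theorem 2.8]. Consequently,
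$$\partial^2\delta_\Theta(\bar z,\bar\lambda)(0)=\bigcup_{B\in\mathcal J}\ker B,\qquad \langle q,p\rangle\ge0\ \text{ for } q\in\partial^2\delta_\Theta(\bar z,\bar\lambda)(p). \tag{2.4}$$

**(F2)** Conditions (ND), (SOQC), and (SOC) together imply that $\bar x$ is fully stable and that the stationary points of (2.1) have a single-valued Lipschitz localization.

Indeed, (ND) gives Robinson's constraint qualification and uniqueness of $\bar\lambda$. Put $\varphi:=\varphi_0+\delta_\Theta\circ\Phi$. By [15, Theorem 3.3], under (SOQC) every $(a,c)\in D^*\partial_x\varphi(\bar x,\bar w,\bar v)(u)$ has the form
$$(Hu+A^*q,\ \nabla^2_{wx}L\,u+\nabla_w\Phi^*q)\quad\text{with } q\in\partial^2\delta_\Theta(\bar z,\bar\lambda)(Au).$$
So $\langle a,u\rangle>0$ if $u\neq0$, and $c=0$ if $u=0$ and $a=0$. This is the criterion of [13, Theorem 2.3]; see also [16, Proposition 4.1].

**(F3)** Let $S$ be monotone and $s\in S(d)$. If every $d'$ near $d$ admits $s'\in S(d')$ with $\|s'-s\|\le\ell\|d'-d\|$, then $S(d)=\{s\}$.

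Indeed, any $\tilde s\in S(d)$ satisfies $\langle s-\tilde s,d'-d\rangle\ge-\ell\|d'-d\|^2$ for all $d'$ near $d$. This is the argument of Kenderov used in [16, Theorem 3.2].

Finally, let $E$ be the subspace parallel to $\operatorname{aff}\Theta$. A *$\nu$-self-concordant barrier* for $\Theta$, where $\nu\ge1$, is an l.s.c. convex function $F$ with $\operatorname{dom}F=\operatorname{ri}\Theta$, of class $\mathcal C^3$ there, such that for $p\in E$,
$$|D^3F(z)[p,p,p]|\le2\|p\|_z^3,\qquad \langle\nabla F(z),p\rangle^2\le\nu\|p\|_z^2,\qquad \|p\|_z^2:=\langle p,\nabla^2F(z)p\rangle.$$
Derivatives are taken along $E$. Thus $\partial F(z)=\nabla F(z)+E^\perp$. We write $\partial^2F(z)(p):=\nabla^2F(z)p+E^\perp$ for $p\in E$, and let this set be empty for $p\notin E$.

Every closed convex set has such a barrier: take the universal barrier of [19] after factoring out lines. For $z\in\operatorname{ri}\Theta$ and $p,p_i\in E$, the following properties are standard [19], [18, Chapter 4].

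**(B1)** $\langle\nabla F(z),z'-z\rangle\le\nu$ for all $z'\in\Theta$.

**(B2)** If $\|p\|_z<1$, then $z+p\in\operatorname{ri}\Theta$.

**(B3)** If $z\pm p\in\Theta$, then $\|p\|_z\le\nu+2\sqrt\nu\le3\nu$.

**(B4)** $|D^3F(z)[p_1,p_2,p_3]|\le2\|p_1\|_z\|p_2\|_z\|p_3\|_z$.

## 3 Nondegeneracy and the Second-Order Qualification Condition

We first settle the question raised before [16, Corollary 3.8].

**Proposition 3.1 (SOQC implies nondegeneracy).** *For every $\bar\lambda\in N_\Theta(\bar z)$,*
$$\operatorname{span}N_\Theta(\bar z)\subset\partial^2\delta_\Theta(\bar z,\bar\lambda)(0)\subset\partial^2\delta_\Theta(\bar z,0)(0). \tag{3.1}$$
*In particular, (SOQC) implies (ND) for every closed convex set $\Theta$.*

**Proof.** Take $q\in\operatorname{span}N_\Theta(\bar z)$ and $\lambda'\in\operatorname{ri}N_\Theta(\bar z)$. Then $\lambda'\pm tq\in N_\Theta(\bar z)$ for some $t>0$. For $(z,\lambda)\in\operatorname{gph}N_\Theta$, monotonicity gives
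$$t|\langle q,z-\bar z\rangle|\le\langle\lambda-\lambda',z-\bar z\rangle\le\tfrac12\|(z-\bar z,\lambda-\lambda')\|^2.$$
Hence $(q,0)$ is a regular normal to $\operatorname{gph}N_\Theta$ at $(\bar z,\lambda')$. Letting $\lambda'\to\bar\lambda$ proves the first inclusion.

The graph is invariant under $(z,\lambda)\mapsto(z,t\lambda)$ for $t>0$, so $\partial^2\delta_\Theta(\bar z,t\bar\lambda)(0)$ does not depend on $t>0$. Letting $t\downarrow0$ proves the second inclusion. $\triangle$

The next lemma, which is close to [10, Theorem 3.1], identifies (SOQC) with strong regularity of a model problem.

**Lemma 3.2 (SOQC as strong regularity).** *For the mapping (2.2) with $H=I$, one has $\kappa<\infty$ if and only if (SOQC) holds. In that case there is $\ell>0$ such that*
$$\|\lambda-\lambda'\|\le\ell\big(\|A^*(\lambda-\lambda')\|+\|z-z'\|\big) \tag{3.2}$$
*for all $(z,\lambda),(z',\lambda')\in\operatorname{gph}N_\Theta$ near $(\bar z,\bar\lambda)$.*

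**Proof.** By (F3), $\kappa<\infty$ exactly when $S$ is Lipschitz-like at the reference point. The graph of $S$ is the preimage of $\operatorname{gph}N_\Theta\times\{0\}$ under the surjective linear map $(a,b,x,\lambda)\mapsto(Ax+b,\lambda,a-x-A^*\lambda)$. Hence the coderivative criterion [22, Theorem 9.40] reads
$$\big[u+A^*q=0,\ q\in\partial^2\delta_\Theta(\bar z,\bar\lambda)(Au)\big]\Longrightarrow(u,q)=0.$$
The premise gives $\|u\|^2+\langle q,Au\rangle=0$, so $u=0$ by (2.4). The criterion therefore reduces to (SOQC). Estimate (3.2) follows because $(0,\lambda)\in S(A^*\lambda,z)$. $\triangle$

## 4 Relationships of Strong Regularity with Self-Concordant Barriers

Fix a $\nu$-self-concordant barrier $F$ for $\Theta$. For $z\in\operatorname{ri}\Theta$ and $\mu>0$, consider the *Newton system*
$$Hu+A^*q=a,\qquad q\in\mu\,\partial^2F(z)(Au+b). \tag{4.1}$$
Let $\mathcal N(z,\mu)\in(0,\infty]$ be the least constant such that $\|(u,q)\|\le\mathcal N(z,\mu)\|(a,b)\|$ for all its solutions. If $\Theta$ has interior points and contains no lines, then $\mathcal N(z,\mu)$ is the norm of the inverse of
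$$\begin{pmatrix}H&A^*\\-A&(\mu\nabla^2F(z))^{-1}\end{pmatrix}. \tag{4.2}$$
Define
$$\kappa_F:=\limsup\ \mathcal N(z,\mu)\quad\text{as }\ \mu\downarrow0,\ \ (z,\lambda)\to(\bar z,\bar\lambda),\ \ \lambda\in\mu\,\partial F(z). \tag{4.3}$$

Such points $(z,\lambda)$ exist. Indeed, (B1) gives
$$\langle\lambda-\lambda',z-z'\rangle\ge-\nu\mu\quad\text{whenever }\lambda\in\mu\,\partial F(z),\ \lambda'\in N_\Theta(z'). \tag{4.4}$$
By Minty's theorem there are $\lambda_\mu\in\mu\,\partial F(z_\mu)$ with $z_\mu+\lambda_\mu=\bar z+\bar\lambda$. Then (4.4) yields $\|z_\mu-\bar z\|^2\le\nu\mu$, as in [6].

The set $\mathcal G_\mu:=\{(x,\lambda,z)\mid\lambda\in\mu\,\partial F(z)\}$ is a closed $\mathcal C^2$ manifold of dimension $n+m$. The key observation is that its dependence on the data inherits a form of self-concordance.

**Lemma 4.1 (dependence of barrier solutions on the data).** *Let $H\succeq0$, $(x,\lambda,z)\in\mathcal G_\mu$, and $\mathcal N:=\mathcal N(z,\mu)<\infty$. Then the data $d$ form a $\mathcal C^2$ coordinate system on $\mathcal G_\mu$ near this point, at which the mapping $d\mapsto s=(x,\lambda)$ satisfies*
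$$\|\nabla s\|=\mathcal N,\qquad\|\nabla^2s\|\le2\mu^{-1/2}\mathcal N^{3/2}. \tag{4.5}$$

**Proof.** System (4.1) describes the derivative of the data map on $\mathcal G_\mu$. This derivative is injective, and hence bijective by dimension. The inverse function theorem gives everything except the last estimate.

For $i=1,2,3$, let $(u_i,q_i)$ solve (4.1) for a unit vector $e_i=(a_i,b_i)$, and put $p_i:=Au_i+b_i\in E$. Then
$$\mu\|p_i\|_z^2=\langle q_i,p_i\rangle=\langle u_i,a_i\rangle+\langle q_i,b_i\rangle-\langle u_i,Hu_i\rangle\le\mathcal N. \tag{4.6}$$
Put $(\ddot x,\ddot\lambda):=\nabla^2s[e_1,e_2]$. Differentiating the defining relations twice gives
$$H\ddot x+A^*\ddot\lambda=0,\qquad A\ddot x\in E,\qquad\ddot\lambda\in\mu\nabla^2F(z)A\ddot x+\mu D^3F(z)[p_1,p_2,\cdot]+E^\perp.$$
Substituting $b_3=p_3-Au_3$ and $a_3=Hu_3+A^*q_3$, we get
$$\langle\ddot\lambda,b_3\rangle-\langle\ddot x,a_3\rangle=\langle\ddot\lambda,p_3\rangle-\langle A\ddot x,q_3\rangle=\mu D^3F(z)[p_1,p_2,p_3].$$
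By (B4) and (4.6), the right side is at most $2\mu^{-1/2}\mathcal N^{3/2}$. Taking the supremum over $e_3$ completes the proof. $\triangle$

Since $\mathcal G_\mu$ is closed and $\mathcal N(\cdot,\mu)$ is l.s.c., a segment in the data space can be lifted to a path in $\mathcal G_\mu$ for as long as $\mathcal N$ stays bounded along the lift.

**Theorem 4.2 (modulus of strong regularity via barriers).** *Let $\Theta$ be any closed convex set, let $F$ be any $\nu$-self-concordant barrier for it, and let $H\succeq0$. Then*
$$\kappa\le\kappa_F\le651\,\nu\,\kappa. \tag{4.7}$$
*In particular, the KKT pair is strongly regular if and only if $\kappa_F<\infty$.*

**Proof.** *The first inequality.* Let $\kappa_F<\ell<\infty$. There is $r>0$ such that $\mathcal N(z,\mu)\le\ell$ whenever $\mu<r$, $\lambda\in\mu\,\partial F(z)$, and $\|(z,\lambda)-(\bar z,\bar\lambda)\|<r$. In this region, the lift of a unit-speed path has speed at most $\ell$ in $s$ and at most $1+\ell\|A\|$ in $z$.

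The data $d_\mu$ of the triples $(0,\lambda_\mu,z_\mu)$ tend to $\bar d$. Hence there is an open ball $U$ about $\bar d$ such that, for all $d,d'\in U$ and all small $\mu$, the polygonal path from $d_\mu$ through $d$ to $d'$ lifts within the region. The points of the lift over $d$ and $d'$ have bounded components $s_\mu$ and $s'_\mu$ with
$$\|s_\mu-s_\mu'\|\le\ell\|d-d'\|,$$
and $s_\mu$ does not depend on $d'$.

By (B1), any cluster point $s$ of $s_\mu$ as $\mu\downarrow0$ belongs to $S(d)$. For each $d'\in U$, a further subsequence gives $s'\in S(d')$ with $\|s-s'\|\le\ell\|d-d'\|$. By (F3), $S$ is single-valued and $\ell$-Lipschitz on $U$. Thus $\kappa\le\kappa_F$.

*The second inequality.* Let $\kappa<\ell<\infty$, and let $\sigma$ be an $\ell$-Lipschitz localization of $S$ near $\bar d$.

We first show that $\mathcal N$ is finite everywhere. Suppose $(u,q)\neq0$ solves (4.1) with $(a,b)=0$. The identity in (4.6) gives $Hu=0$ and $\|Au\|_z=0$. Hence $q\in E^\perp$ and $A^*q=0$, and by (B2) the set $\Theta$ is invariant under translations along $Au$. Then $(tu,\bar\lambda+tq)\in S(\bar d)$ for all $t$, which is impossible.

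Next, let a point of $\mathcal G_\mu$ have data $d$ near $\bar d$, with $\mu$ small. Apply (2.3) and (4.4) to this point and to $\sigma(d+te)$, where $\|e\|=1$ and $t=\sqrt{\nu\mu/\ell}$. This gives $\langle s-\sigma(d+te),e\rangle\le\nu\mu/t$. Since $e$ is arbitrary,
$$\|s-\sigma(d)\|\le\ell t+\nu\mu/t=2\sqrt{\ell\nu\mu}. \tag{4.8}$$
This step is a standard use of enlargements of monotone operators [4].

Now take $\lambda\in\mu\,\partial F(z)$ with $(z,\lambda,\mu)$ close to $(\bar z,\bar\lambda,0)$, and suppose that $\mathcal N:=\mathcal N(z,\mu)\ge\ell$. Let $d$ be the data of $(0,\lambda,z)$, and choose a unit vector $e$ with $\|\nabla s\,e\|=\mathcal N$. Lift the ray $d+te$. Denote by $s(t)$ and $W(t)$ the values of $s$ and $\nabla s$ along the lift, and put $\theta:=t\sqrt{\mathcal N/\mu}$.

By (4.5), we have $\|\dot W\|\le2\mu^{-1/2}\|W\|^{3/2}$. Integrating this inequality gives
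$$\|W(t)\|\le\mathcal N(1-\theta)^{-2},\qquad\|W(t)-W(0)\|\le\mathcal N\big[(1-\theta)^{-2}-1\big].$$
So the lift exists for $\theta<1$, and one more integration yields
$$\|s(t)-s(0)\|\ge\sqrt{\mu\mathcal N}\Big(2\theta-\frac{\theta}{1-\theta}\Big).$$
Take $\theta=1/4$. Then $t\le\frac14\sqrt{\mu/\ell}$ is small, and (4.8) applies at both ends of the lift. Therefore
$$\tfrac16\sqrt{\mu\mathcal N}\le\ell t+4\sqrt{\ell\nu\mu}\le\tfrac{17}{4}\sqrt{\ell\nu\mu}.$$
Hence $\mathcal N\le651\nu\ell$, a bound that is trivial when $\mathcal N<\ell$. Letting $\ell\downarrow\kappa$ finishes the proof. $\triangle$

**Example 4.3 (sharpness).** For $\nu\ge2$, let
$$\Theta=\{(\alpha,y)\mid2\alpha\ge y^2\},\qquad F=-\log(2\alpha-y^2)-(\nu-1)\log\alpha.$$
Take $A=I$, $H=0$, $\bar z=0$, and $\bar\lambda=(-1,0)$. Near $\bar\lambda$ the support function of $\Theta$ is $g(a)=a_2^2/(2|a_1|)$, and $\nabla^2g(\bar\lambda)=\operatorname{diag}(0,1)$. Since $S(a,b)=(\nabla g(a)-b,a)$, we have $\kappa\le2$.

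At $z=(\nu\mu,0)$ we have $\mu\nabla F(z)=\bar\lambda$, and $\mu\nabla^2F(z)$ is diagonal with second entry $1/\nu$. Thus $\kappa_F\ge\nu$, so the order of $\nu$ in (4.7) is optimal.

With $H=\operatorname{diag}(0,-1/\nu)$ instead, the matrix $I+H\nabla^2g(\bar\lambda)$ is nonsingular, so the pair is still strongly regular. However, (4.2) is singular at these points. Hence the assumption $H\succeq0$ cannot be dropped.

Condition (SOQC) does not involve $H$, so the next consequence applies to nonconvex problems as well.

**Corollary 4.4 (barrier formula for SOQC).** *For every closed convex $\Theta$, every self-concordant barrier $F$ for it, and every $\bar\lambda\in N_\Theta(\bar z)$, one has $q\in\partial^2\delta_\Theta(\bar z,\bar\lambda)(0)$ if and only if there are sequences with*
$$\mu_k\downarrow0,\quad(z_k,\lambda_k,p_k,q_k)\to(\bar z,\bar\lambda,0,q),\quad\lambda_k\in\mu_k\partial F(z_k),\quad q_k\in\mu_k\partial^2F(z_k)(p_k). \tag{4.9}$$

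**Proof.** Both sets of vectors $q$ are unions of subspaces, the first by (2.4). So let $\|q\|=1$, and take $H=I$ and $A=I-qq^*$. By Lemma 3.2 and Theorem 4.2, $q\in\partial^2\delta_\Theta(\bar z,\bar\lambda)(0)$ if and only if $\kappa_F=\infty$.

If (4.9) holds, then $(0,q_k)$ solves (4.1) with $(a,b)=(A^*q_k,p_k)\to0$. Hence $\kappa_F=\infty$.

Conversely, let $\kappa_F=\infty$. Along a sequence as in (4.3), there are unit solutions $(u_k,q_k)\to(u,q')$ of (4.1) with $(a_k,b_k)\to0$. The identity in (4.6) gives $u=0$. Hence $p_k:=Au_k+b_k\to0$ and $A^*q'=0$, so that $q'=\pm q$. $\triangle$

## 5 Characterization of the Scope of Nondegeneracy

Define the *depth* of $z\in\Theta$ by
$$\rho(z):=\min\{1,\operatorname{dist}(z,\operatorname{aff}\Theta\setminus\Theta)\}.$$

**Definition 5.1 (parabolic thickness).** *The set $\Theta$ is PARABOLICALLY THICK at $\bar z\in\Theta$ if for every $\tau\in\operatorname{lin}T_\Theta(\bar z)$ and every $\varepsilon>0$ there is $c>0$ with the following property: each $z\in\Theta$ with $\|z-\bar z\|\le c$ admits a vector $\tau'$ such that*
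$$\|\tau'-\tau\|\le\varepsilon\quad\text{and}\quad z\pm c\sqrt{\rho(z)}\,\tau'\in\Theta. \tag{5.1}$$

To connect this notion with Corollary 4.4, we compare depth with the gradient of a barrier.

**Lemma 5.2 (depth and barrier gradients).** *There is $C>0$ such that all $z\in\operatorname{ri}\Theta$ near $\bar z$ satisfy*
$$\|\nabla F(z)\|\le\nu/\rho(z),\qquad1/\rho(z)\le C(1+\|\nabla F(z)\|).$$

**Proof.** The first bound follows from (B1). For the second, fix $z_0\in\operatorname{ri}\Theta$ and put $g(t):=F(z_0+t(z-z_0))$. Let $t^*\in(1,\infty]$ be the right endpoint of $\operatorname{dom}g$. Convexity gives $\rho(z)\ge(1-1/t^*)\rho(z_0)$. By (B2), $g''(t)\ge(t^*-t)^{-2}$, whence $g'(1)-g'(0)\ge(t^*-1)^{-1}-1$. Thus
$$\frac{\rho(z_0)}{\rho(z)}\le1+\frac1{t^*-1}\le2+\|z-z_0\|\big(\|\nabla F(z)\|+\|\nabla F(z_0)\|\big).\qquad\triangle$$

In the main theorem, "every problem" means every problem (2.1), in any dimensions, together with any KKT pair for which $\Phi(\bar x,\bar w)$ is the given point $\bar z$.

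**Theorem 5.3 (exact scope of nondegeneracy).** *For a closed convex set $\Theta\subset\mathbb R^m$ and $\bar z\in\Theta$, the following are equivalent.*

**(i)** *$\Theta$ is parabolically thick at $\bar z$.*

**(ii)** *$\partial^2\delta_\Theta(\bar z,\lambda)(0)=\operatorname{span}N_\Theta(\bar z)$ for all $\lambda\in N_\Theta(\bar z)$.*

**(iii)** *In every problem, (ND) is equivalent to (SOQC).*

**(iv)** *In every problem, (ND) and (SOC) imply full stability.*

**(v)** *In every problem, (ND) and (SOC) imply strong regularity.*

**(vi)** *Whenever $\Phi$ is $\mathcal C^2$, affine in $x$, and satisfies $\Phi(\bar x,\bar w)=\bar z$ and (ND), the projection of $v$ onto $\Gamma(w):=\{x\mid\Phi(x,w)\in\Theta\}$ is Lipschitz in $(v,w)$ near $(\bar x,\bar w)$.*

**Proof.** Put $V:=\operatorname{span}N_\Theta(\bar z)$ and $D:=\partial^2\delta_\Theta(\bar z,0)(0)$. By (3.1), assertion (ii) means that $D\subset V$.

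**(i)⟹(ii).** Let $q\in D$, and take sequences (4.9) with $\bar\lambda=0$. Since $\mu_k\nabla F(z_k)\to0$, Lemma 5.2 gives $\mu_k/\rho(z_k)\to0$.

Fix $\tau\in V^\perp$ and $\varepsilon>0$. By (5.1) and convexity, for large $k$ there are $\tau_k\in E$ with $\|\tau_k-\tau\|\le\varepsilon$ and $z_k\pm\sqrt{\mu_k}\,\tau_k\in\Theta$. The Cauchy–Schwarz inequality and (B3) give
$$|\langle q_k,\tau_k\rangle|\le\mu_k\|p_k\|_{z_k}\|\tau_k\|_{z_k}\le3\nu\langle q_k,p_k\rangle^{1/2}\to0.$$
Hence $|\langle q,\tau\rangle|\le\varepsilon\|q\|$. As $\varepsilon$ and $\tau$ are arbitrary, $q\in V$.

**(ii)⟹(i).** Suppose that thickness fails for some $\tau\in V^\perp$ and $\varepsilon>0$. Taking $c=1/k$, we find points $z_k\to\bar z$ for which no $\tau'$ satisfies (5.1). In particular, $\rho(z_k)>0$. Put
$$\mu_k:=\rho(z_k)/k,\qquad J_k:=\big(I_E+\mu_k\nabla^2F(z_k)\big)^{-1}\Pi_E.$$
Lemma 5.2 gives $\mu_k\nabla F(z_k)\to0$. The matrices $J_k$ are symmetric with $0\preceq J_k\preceq I$, so we may assume that $J_k\to J$. For every $y\in\mathbb R^m$,
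$$y-J_ky\in\mu_k\partial^2F(z_k)(J_ky).$$
Corollary 4.4 therefore shows that $\ker J\subset D\subset V$. It follows that $\tau=Jy$ for some $y$. The vectors $\tau_k:=J_ky$ tend to $\tau$ and satisfy
$$\frac{\rho(z_k)}{k^2}\|\tau_k\|_{z_k}^2=\frac1k\langle J_ky,y-J_ky\rangle\le\frac{\|y\|^2}{k}.$$
By (B2), they satisfy (5.1) for large $k$, which is a contradiction.

**(ii)⟹(iii)** is immediate, and **(iii)⟹(iv)** follows from (F2).

**(iv)⟹(vi).** Apply (iv) with $\varphi_0=\frac12\|x\|^2$, $\bar v=\bar x$, and $\bar\lambda=0$. Here $H=I$, so (SOC) holds by (2.4). The problem is convex, and hence its fully stable local solution is the projection.

**(vi)⟹(ii).** Suppose that a unit vector $q$ lies in $D\setminus V$, and put $A:=I-qq^*$. With variables $(x,\xi)\in\mathbb R^m\times\mathbb R$ and parameters $w=(b,\varepsilon)$, consider
$$\Phi(x,\xi,b,\varepsilon):=\bar z+Ax+\varepsilon\xi q+b.$$
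At the origin, the adjoint of its partial Jacobian has kernel $\mathbb Rq$. So (ND) holds.

Given $(z,\lambda)\in\operatorname{gph}N_\Theta$, put
$$\xi:=-\varepsilon\langle q,\lambda\rangle,\qquad b:=z-\bar z-\varepsilon\xi q.$$
Then $(0,\xi)$ is the projection of $(A\lambda,0)$ onto $\Gamma(b,\varepsilon)$, with multiplier $\lambda$.

By (2.4), there are differentiability points $y_k\to\bar z$ of $\Pi_\Theta$ with $\nabla\Pi_\Theta(y_k)q\to0$. Consider the two graph points $(\Pi_\Theta(y),y-\Pi_\Theta(y))$ for $y=y_k$ and $y=y_k+t_kq$. If $t_k\downarrow0$ fast enough, both tend to $(\bar z,0)$ and their differences satisfy $\Delta z/t_k\to0$ and $\Delta\lambda/t_k\to q$. For fixed $\varepsilon>0$ this gives
$$|\Delta\xi|/t_k\to\varepsilon,\qquad\|\Delta b\|/t_k\to\varepsilon^2,\qquad\|A\Delta\lambda\|/t_k\to0.$$
Any Lipschitz constant of the projection near the origin is thus at least $1/\varepsilon$ for every small $\varepsilon>0$. This contradicts (vi).

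**(iii)⟹(v).** Fix $w=\bar w$ and use the canonical perturbations. By (F2), the stationary points near $\bar x$ form a Lipschitz mapping $x(v,b)$. Robinson's constraint qualification and uniqueness of $\bar\lambda$ show that their multipliers exist and tend to $\bar\lambda$ as $(v,b)\to(\bar v,0)$. These multipliers satisfy
$$A^*\lambda=v-\nabla_x\varphi_0(x,\bar w)-\big(\nabla_x\Phi(x,\bar w)-A\big)^*\lambda.$$
With $\ell$ from (3.2), two KKT points close enough to the reference point therefore satisfy
$$\|A^*\Delta\lambda\|\le C\big(\|\Delta v\|+\|\Delta x\|\big)+\|\Delta\lambda\|/(2\ell).$$
Now (3.2), with $z=\Phi(x,\bar w)+b$, shows that the multiplier is unique and Lipschitz in $(v,b)$. This is strong regularity.

**(v)⟹(ii).** Suppose that a unit vector $q$ lies in $D\setminus V$. The problem of minimizing $\frac12\|x\|^2$ subject to $\bar z+(I-qq^*)x\in\Theta$ satisfies (ND) and (SOC) at $(\bar x,\bar\lambda)=(0,0)$. By Lemma 3.2 it is not strongly regular. $\triangle$

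We next give one sufficient and one necessary condition for thickness. The first explains geometrically why reducibility works, and it needs less smoothness than (RC).

**Proposition 5.4 (reducible sets are thick).** *Let $\operatorname{int}\Theta\neq\emptyset$, and let (RC) hold at $\bar z$ with $h$ merely of class $\mathcal C^{1,1}$. Then $\Theta$ is parabolically thick at $\bar z$.*

**Proof.** Interior points are trivial, so let $\bar z$ be a boundary point. Pointedness gives $\operatorname{lin}T_\Theta(\bar z)=\ker\nabla h(\bar z)$. Since $h$ is open at a linear rate, there is $c_0>0$ such that $\Xi$ contains the ball of radius $c_0\rho(z)$ about $h(z)$ for all $z\in\Theta$ near $\bar z$.

Given $\tau\in\ker\nabla h(\bar z)$, let $\tau'$ be its projection onto $\ker\nabla h(z)$. Then $\tau'\to\tau$ as $z\to\bar z$, and $\|h(z\pm r\tau')-h(z)\|\le Cr^2$ for small $r$. Hence (5.1) holds for small $c$. $\triangle$

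**Corollary 5.5 (dimension of normal cones).** *If $\Theta$ is parabolically thick at $\bar z$, then $\dim N_\Theta(z)\le\dim N_\Theta(\bar z)$ for all $z\in\Theta$ near $\bar z$.*

**Proof.** Otherwise there are $z_k\to\bar z$ and unit vectors $q_k\in\operatorname{span}N_\Theta(z_k)$ orthogonal to $N_\Theta(\bar z)$. By (3.1), $q_k\in\partial^2\delta_\Theta(z_k,0)(0)$. Any cluster point of $q_k$ violates Theorem 5.3(ii). $\triangle$

**Example 5.6 (position of thickness among related properties).**

**(a)** *Thickness does not imply reducibility.* Let $\Theta$ be the epigraph of $g(y,t)=\sqrt{y^2+t^4}$. Away from the origin its boundary is smooth, so Proposition 5.4 applies. At the origin, $\operatorname{lin}T_\Theta(0)$ is the $t$-axis. We have $|g_t|\le2|t|$ and $g_{tt}\le6$. Hence, for $z=(y,t,\alpha)\in\Theta$,
$$z\pm r(0,1,g_t(y,t))\in\Theta\quad\text{whenever } 3r^2\le\alpha-g(y,t).$$
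Since $\rho(z)\le\alpha-g(y,t)$, the set is thick everywhere. A reduction at the origin would produce a curve $h^{-1}(h(0))$ of points with two-dimensional normal cones. But the origin is the only such point.

**(b)** *The condition of Corollary 5.5 is not sufficient.* Let $\Theta=\{(y,\alpha)\mid\alpha\ge|y|^\beta\}$ with $1<\beta<2$. Its boundary is $\mathcal C^1$. For small $\alpha>0$, the point $(0,\alpha)$ has depth at least $\alpha/2$, while nearly horizontal chords centered there have length $O(\alpha^{1/\beta})=o(\sqrt\alpha)$. So $\Theta$ is not thick at the origin.

**(c)** *Thickness does not make tilt stability imply full stability*, as (RC) does in [16, Corollary 3.10]. The epigraph $\Theta$ of $(y-t)_+^2+(-y-t)_+^2$ is thick by Proposition 5.4. Minimize $\alpha$ over $(y,\alpha)$ subject to $(y,w,\alpha)\in\Theta$. For $w=0$ the constraint is $\alpha\ge y^2$, and the origin is nondegenerate and tilt-stable. For $w>0$ the solutions form a segment. Accordingly, Theorem 5.3 makes no claim that (SOC) is necessary for full stability under a given parameterization.

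## 6 Homogeneous and Sparse Semidefinite Cones

A closed pointed convex cone with nonempty interior is *homogeneous* if its linear automorphisms act transitively on the interior. It is *symmetric* if it is also self-dual for some inner product. We use two classical results.

The first is the matrix realization [12]. Every homogeneous cone is linearly isomorphic to the cone of positive semidefinite matrices in a space $\mathcal Z$ of symmetric $r\times r$ block matrices of the following kind. The diagonal blocks are multiples of the identity. For $k<l$, the block $(l,k)$ ranges over a subspace $\mathcal V_{lk}$ such that $XX^*\in\mathbb RI$ for $X\in\mathcal V_{lk}$. Moreover,
$$\mathcal V_{lk}\mathcal V_{ki}\subset\mathcal V_{li},\qquad\mathcal V_{li}\mathcal V_{ki}^*\subset\mathcal V_{lk}\qquad(i<k<l). \tag{6.1}$$
Every lower triangular matrix $T$ with positive scalar diagonal blocks and with $T_{lk}\in\mathcal V_{lk}$ defines an automorphism $z\mapsto TzT^*$ of the cone.

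The second is Vinberg's criterion [24]: if all the numbers $n_{lk}:=\dim\mathcal V_{lk}$ have the same positive value, then the cone is symmetric.

**Theorem 6.1 (nondegeneracy singles out the symmetric cones).** *For a homogeneous cone $\Theta$, the following are equivalent.*

**(i)** *$\Theta$ is symmetric.*

**(ii)** *$\Theta$ is $\mathcal C^2$-cone reducible at every point.*

**(iii)** *(RC) holds at every point of $\Theta$.*

**(iv)** *The equivalent properties of Theorem 5.3 hold at every point of $\Theta$.*

**(v)** *The function $z\mapsto\dim N_\Theta(z)$ is upper semicontinuous on $\Theta$.*

**Proof.** **(i)⟹(ii)** is the usual Schur complement reduction. Represent $\Theta$ as the cone of squares of a Euclidean Jordan algebra with quadratic representation $P$. Let $z=z_1+z_{1/2}+z_0$ be the Peirce decomposition relative to the support idempotent of $\bar z$. A point $z$ near $\bar z$ belongs to $\Theta$ if and only if
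$$h(z):=z_0-P(z_{1/2})z_1^{-1}$$
belongs to the cone of squares of the Peirce $0$-algebra; see [9, Section VI.3] and [11]. Moreover, $h(\bar z)=0$ and $\nabla h(\bar z)$ is the projection onto that algebra.

**(ii)⟹(iii)** is trivial, **(iii)⟹(iv)** is Proposition 5.4, and **(iv)⟹(v)** is Corollary 5.5.

**(v)⟹(i).** Use the matrix realization, and let $e_j$ be the identity in the $j$th diagonal block. Since $\mathcal Z$ contains a positive definite matrix,
$$N_\Theta(z)=-\Pi_{\mathcal Z}\{Y\succeq0\mid Yz=0\}. \tag{6.2}$$
Fix $i<k<l$ and put $e:=\sum_{j\ne i,k,l}e_j$. Formula (6.2) gives
$$\dim N_\Theta(e+e_i)=2+n_{lk},\qquad\dim N_\Theta(e+e_k)=2+n_{li},$$
$$\dim N_\Theta(e+e_l)=2+n_{ki},\qquad\dim N_\Theta(e+e_k+e_l)=1.$$
We claim that
$$n_{lk}>0\Longrightarrow n_{li}=n_{ki},\qquad n_{ki}>0\Longrightarrow n_{li}=n_{lk}. \tag{6.3}$$

For nonzero $X\in\mathcal V_{lk}$ and $Y\in\mathcal V_{ki}$, the matrix $(XY)(XY)^*$ is a positive multiple of $I$, so $XY\ne0$. By (6.1), both implications therefore hold with "$\ge$" in place of "$=$". The reverse inequalities come from (v).

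Suppose that $n_{lk}>0$, and pick $X\in\mathcal V_{lk}$ with $XX^*=I$. Let $T$ differ from the identity only by $T_{kk}=\varepsilon I$ and $T_{lk}=X$. Then
$$T(e+e_k)T^*\to e+e_l\quad\text{as }\varepsilon\downarrow0.$$
Automorphisms preserve the dimension of normal cones, so (v) gives $n_{li}\le n_{ki}$.

Suppose next that $n_{ki}>0$ and $n_{li}>n_{lk}$. Pick $Y\in\mathcal V_{ki}$ with $YY^*=I$. The linear map $X\mapsto XY^*$ from $\mathcal V_{li}$ to $\mathcal V_{lk}$ has a nontrivial kernel. Hence some $X\in\mathcal V_{li}$ satisfies $XX^*=I$ and $XY^*=0$. Let $T$ differ from the identity only by $T_{ii}=\varepsilon I$, $T_{ki}=Y$, and $T_{li}=X$. Then
$$T(e+e_i)T^*\to e+e_k+e_l\quad\text{as }\varepsilon\downarrow0,$$
and (v) gives $2+n_{lk}\le1$. This contradiction proves (6.3).

By (6.3), if two of the numbers $n_{ki},n_{li},n_{lk}$ are positive, then all three are equal. So the graph on $\{1,\dots,r\}$ whose edges are the pairs with $n_{lk}>0$ is a disjoint union of cliques, and $n_{lk}$ is constant on each clique. The cone $\Theta$ is the product of the cones associated with these cliques. Each factor is either a half-line or symmetric by Vinberg's criterion. Hence $\Theta$ is symmetric. $\triangle$

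The same two degenerations settle the case of arbitrary sparsity patterns, where the cones need not be homogeneous. For a graph $G$ on $\{1,\dots,r\}$, let $\mathcal Z_G$ be the space of symmetric matrices whose off-diagonal entries vanish outside the edges of $G$. Let $\Theta_G$ be its cone of positive semidefinite matrices. The dual cone $\Theta_G^+\subset\mathcal Z_G$ consists of the matrices with a positive semidefinite completion.

**Proposition 6.2 (sparse semidefinite cones).** *Each of the cones $\Theta_G$ and $\Theta_G^+$ is parabolically thick at all of its points if and only if $G$ is a disjoint union of cliques.*

**Proof.** For a disjoint union of cliques, both cones are symmetric. Otherwise $G$ has edges $ik$ and $jk$ such that $i\ne j$ and $ij$ is not an edge. Let $f_1,\dots,f_r$ be the standard basis. Write $[u]:=uu^*$ and $e:=\sum_{l\ne i,j,k}[f_l]$.

For $\Theta_G$, consider $z_\varepsilon:=e+[f_k+\varepsilon f_i]$. Formula (6.2), which also holds for $\mathcal Z_G$, shows that the normal cone at $z_\varepsilon$ has the same span as
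$$[f_j],\qquad[f_i-\varepsilon f_k],\qquad\varepsilon(f_jf_k^*+f_kf_j^*).$$
Its dimension is three for $\varepsilon\ne0$ and two for $\varepsilon=0$.

For $\Theta_G^+$, consider $z_\varepsilon:=e+\Pi_{\mathcal Z_G}[f_i+f_j+\varepsilon f_k]$. The normal cone at $z_0=I-[f_k]$ is the ray generated by $-[f_k]$. For $\varepsilon\ne0$, the normal cone contains the independent matrices $-[f_k-\varepsilon f_i]$ and $-[f_k-\varepsilon f_j]$.

In both cases Corollary 5.5 shows that thickness fails at $z_0$. $\triangle$

Thus, over every nonsymmetric homogeneous cone, and over both cones of every sparsity pattern that is not block-diagonal, some nondegenerate projection problem fails to be fully stable. For these cones nondegeneracy has to be replaced by (SOQC), and Corollary 4.4 expresses that condition through their barriers.
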